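# Regression Clusters under Arbitrary Outliers: Polynomial-Time Computation for Every Regressor Distribution That Can Be Sampled

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a proportion α of a regression dataset lies within σ of a hyperplane, and that the other points are arbitrary in both the regressors and the response. Random-start algorithms for Fixed Point Clusters need time exponential in the number p of regressors to find such a cluster. Published polynomial-time methods for this model need regressors from special families.

This paper shows that the restriction can be dropped if regressor values, without responses, can be sampled from the cluster's regressor distribution. For fixed α and ε and every such distribution on a ball, polynomial time and sample size suffice to compute a list of fitted values for each regressor value. The average list length is at most (1+ε)/α, which is asymptotically optimal as ε → 0. With probability 1−ε the list contains the cluster's value up to an error O(σ), with a constant depending only on α and ε. If the regressors have a density, a short list of hyperplanes is obtained as well. For exact fits it reaches any accuracy, and the exponent of p is O(1/α). Sufficiently separated Fixed Point Clusters of this type are recovered exactly.

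**Keywords:** Clusterwise linear regression; Fixed point cluster; List-decodable regression; Leverage points; Christoffel function; Moment relaxation.

## 1. Introduction

Hennig (2002) defined a Fixed Point Cluster (FPC) as a data subset that coincides with the set of non-outliers of its own least squares fit. The definition restricts neither the regressors nor the points outside the cluster. This distinguishes it from regression mixtures (DeSarbo and Cron 1988), where cluster membership is independent of the regressors, and from Gaussian mixtures with noise (DasGupta and Raftery 1998). The price is computing time. The algorithm waits for p+2 random points that all belong to the cluster, which takes about $\alpha^{-(p+2)}$ runs for a cluster of proportion α.

The same task is now studied as *list-decodable regression*. Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) solved it in polynomial time for fixed α when the cluster's regressors are certifiably anti-concentrated, as Gaussian regressors are. Ivkov and Kothari (2022) obtained high accuracy in the noiseless case. Bakshi et al. (2024) extended the certificates to a class including product distributions, at the cost of quasi-polynomial time.

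Arbitrary regressors have been treated when the outliers are a minority, occur at random positions and affect only the response (Diakonikolas, Park and Tzamos 2021; Chen et al. 2022). Diakonikolas et al. (2026) study the rates attainable under response contamination.

I show that a majority of arbitrary outliers, leverage points included, can be handled in polynomial time for *every* regressor distribution, provided that this distribution can be sampled. Apart from a radius bound that enters logarithmically, the main theorem assumes nothing about it. The sampling assumption is a real one, and the certificate-based methods do not need it. It holds in designed experiments, and whenever the population of regressors is known from another source.

For arbitrary regressors, parameters cannot always be computed efficiently (Section 4). The main theorem therefore concerns lists of fitted values, and parameters are derived from these under a mild further condition. This yields, for example, a polynomial-time method with slope error O(σ) for standardized regressors uniform on a cube. The best published running time that I know for this case is quasi-polynomial.

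The method maintains a moment sequence for the unknown parameter. At each regressor value this sequence induces a distribution of fitted values. I define an effective number of values of that distribution, and show that one linear inequality forces its average down to 1/α.

Several ingredients are borrowed:

- Moment relaxations, with an objective that spreads mass over all solutions, come from the first two papers on list-decodable regression.
- The log-determinant criterion and its optimality condition are those of Kiefer and Wolfowitz (1960).
- For Christoffel functions in data analysis see Lasserre and Pauwels (2019).
- List-valued prediction goes back to list decoding (Sudan 1997) and appears for regression mixtures in Ghosh et al. (2022).

Section 2 gives the model. Section 3 contains the algorithm and the results, and Section 4 discusses their limits. Proofs are in the appendix.

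## 2. Clusters, Outliers and Reference Samples

The data are $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^p\times\{1\}$. Put $d=p+1$ and write $\beta=(b,\beta_d)$, where $b$ is the slope vector. Numbers $\rho$ and $0<\sigma\le R$ are given, and $G$ is an arbitrary distribution of regressors with $\|x\|\le\rho$.

**Definition 2.1** *A vector $\beta$ with $\|\beta\|\le R/\rho$ is an* **$(\alpha,\sigma)$-cluster over $G$** *if the dataset contains $\lceil\alpha n\rceil$ points whose regressors are independent draws from $G$ and whose responses satisfy $|y-x'\beta|\le\sigma$. A* **reference sample** *consists of $n$ further independent draws from $G$, without responses.*

The remaining points are arbitrary. They may depend on the cluster and on the reference sample, and they may form further clusters.

The definition covers more than may be apparent.

- Unbounded regressors are treated by conditioning on a ball, and unbounded errors by keeping the points with error at most σ. Both steps only reduce α.
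- $G$ need not be the cluster's true regressor distribution $G_0$. If $G\le AG_0$, thinning the cluster shows that $G$ can be used with a proportion slightly below $\alpha/A$.
- In particular, if membership is independent of the regressors, then the regressors of one half of the data are a reference sample for the other half.

Throughout, $C$ and $c$ denote positive constants that depend only on α and the accuracy ε. Computing time is the number of arithmetic operations and comparisons on real numbers. Root extraction for univariate polynomials of bounded degree counts as one operation.

## 3. Implementation

### 3.1 Lists of Fitted Values

Fix $\alpha,\varepsilon\in(0,1)$ and put $m=\lceil4/(\alpha\varepsilon)\rceil$. The algorithm has a degree $k$ and a resolution $r$, which can be chosen in two ways:

$$\text{(a)}\quad k=2^m,\quad r=C\sigma;\qquad\qquad\text{(b)}\quad k=m,\quad r=CR^{1-1/k}\sigma^{1/k}.\tag{1}$$

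Version (a) gives an error proportional to the noise. Version (b) has a smaller exponent and is intended for exact fits.

**Theorem 3.1** *Let $\beta$ be an $(\alpha,\sigma)$-cluster over $G$, let a reference sample be given, and let $n\ge Cd^{4k}\log(2/\delta)$. With probability at least $1-\delta$, the algorithm of Section 3.4 computes a rule $x\mapsto T(x)\subset\mathbb R$ with $|T(x)|\le m$ such that*

$$\int|T(x)|\,dG\le\frac{1+\varepsilon}{\alpha},\qquad G\{x:\ \operatorname{dist}(x'\beta,T(x))\le r\}\ge1-\varepsilon .$$

*Computing the rule and evaluating it at a point take at most $C(n\log(2R/\sigma))^{C_0}$ operations, where $C_0$ is absolute.*

The rule does not refer to a particular cluster. If there are $s$ clusters over $G$, the same lists serve all of them with probability at least $1-s\delta$.

### 3.2 The Effective Number of Values

Put $\gamma=\varepsilon/10$. In Sections 3.2–3.4 the units are changed so that $\rho=1$ and $\sigma=\sqrt\gamma/2$, and $R$ is then replaced by $2R+1$. Data points with $\|x\|>1$ are outliers and are replaced by any point inside the ball.

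Let $v(t)=(1,t,\dots,t^k)'$, with derivatives $v^{(i)}$, and put

$$\Gamma(t)=\sum_{i=0}^k v^{(i)}(t)\,v^{(i)}(t)'.$$

For a probability measure $\nu$ on $[-R,R]$ define

$$H^0=\int vv'\,d\nu,\qquad H=\int\Gamma\,d\nu,\qquad e=\operatorname{tr}(H^{-1}H^0),\qquad K(t)=\operatorname{tr}(H^{-1}\Gamma(t)).\tag{2}$$

Since $\det\Gamma(t)=\prod_i(i!)^2\ge1$, concavity of $\log\det$ gives $\det H\ge1$. Also $0\le e\le k+1$.

The function $1/K$ is a Christoffel function, smoothed at unit scale by the derivative terms. I call $e$ the effective number of values of $\nu$, for the following reason.

**Lemma 3.2** *Let $\Lambda=4(k+1)/\gamma$, and let $k,r$ be as in (1) with $C$ large enough. If $K(t)\le2\Lambda$ at $j\le m$ points with mutual distances at least $r$, then $e\ge(1-\gamma)j$.*

### 3.3 A Valid Inequality

Let $\mathcal M$ be the compact convex set of linear functionals $L$ on polynomials in $\beta$ of degree at most $2k$ that satisfy

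$$L(1)=1,\qquad L(f^2)\ge0\ \ (\deg f\le k),\qquad L\big((R^2-\|\beta\|^2)f^2\big)\ge0\ \ (\deg f<k).$$

It contains the evaluation $\delta_\beta$ at every $\beta$ with $\|\beta\|\le R$.

For $\|x\|\le1$, the polynomial $\|\beta\|^2-(x'\beta)^2$ is a sum of squares. By the solution of the truncated Hausdorff moment problem (Karlin and Studden 1966, Ch. IV), the numbers $L((x'\beta)^i)$, $i\le2k$, are therefore the moments of a probability measure on $[-R,R]$. So (2) defines $H_L(x)$, $H_L^0(x)$, $e_L(x)$ and $K_L(x,t)$. The entries of $H_L(x)$ are linear in $L$ and are polynomials of degree at most $2k$ in $x$.

Let $P_n$ and $G_n$ be the empirical distributions of the data and of the reference sample. Let $Q$ be the empirical distribution of all $2n$ regressors. Given $L$, put $u_x(t)=H_L(x)^{-1/2}v(t)$ and

$$A(x,\beta)=\|u_x(x'\beta)\|^2,\qquad F(x,y,\beta)=\frac{\langle u_x(y),u_x(x'\beta)\rangle^2}{\|u_x(y)\|^2}.$$

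Both are polynomials in $\beta$.

Write $A(x,\beta)=\phi(\beta)'B_x\phi(\beta)$, where $\phi$ lists the $N=\binom{d+k}{k}$ monomials of degree at most $k$. Here $B_x=V_x'H_L(x)^{-1}V_x$, with $V_x$ defined by $v(x'\beta)=V_x\phi(\beta)$. Let $\bar B^+$ be the pseudoinverse of $\int B_x\,dQ$, and set

$$\lambda=\frac{2N(k+1)}{\gamma},\qquad \eta=\frac{\gamma}{\lambda(k+1)},\qquad \Omega=\{x:\operatorname{tr}(\bar B^+B_x)\le\lambda\}.$$

The central object is the polynomial

$$c_L(\beta)=\int F\,dP_n-(1-\gamma)\alpha\int_\Omega A\,dG_n+\eta\lambda\int A\,dQ.\tag{3}$$

Call $\{x:\operatorname{tr}(\operatorname{adj}H(x)\,B(x))>0\}$ a *test set* if $H$ and $B$ are $(k+1)\times(k+1)$ matrices of polynomials of degree at most $2k$. Let $\mathcal A$ consist of the intersections of two sets, each a test set or the complement of one. The only property of a cluster that the algorithm uses is

$$P_n\{x\in E,\ |y-x'\beta|\le\sigma\}\ge\alpha G_n(E)-\eta\qquad\text{for all }E\in\mathcal A.\tag{4}$$

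**Lemma 3.3** *Let $L\in\mathcal M$.*

1. *If $\beta$ satisfies (4), then $c_L(\tilde\beta)\ge0$ whenever $\|\tilde\beta-\beta\|\le\sigma$.*
2. *If $\alpha\int e_L\,dG_n>1+5\gamma$, then $L(c_L)\le-\gamma$.*

So a moment sequence that proposes too many values can be excluded without losing any cluster. The outliers enter the first term of (3) with a nonnegative sign, and under $L$ each of them contributes at most $1/n$ to it, however extreme it is.

### 3.4 Description of the Algorithm

Define the concave criterion

$$\Phi(L)=\int\log\det H_L(x)\,dQ,$$

and put $a=\gamma/(6(k+1))$ and $\theta=a^2/48$.

**Step 1** Set $\mathcal K=\mathcal M$.

**Step 2** Compute $L\in\mathcal K$ with $\Phi(L)\ge\max_{\mathcal K}\Phi-\theta^2/(2n)$.

**Step 3** If $\alpha\int e_L\,dG_n>1+5\gamma$, replace $\mathcal K$ by $\{\tilde L\in\mathcal K:\tilde L(c_L)\ge0\}$ and return to Step 2.

**Step 4** Let $U(x)=\{t:K_L(x,t)\le2\Lambda\}$. Form $T(x)$ by taking the smallest point of $U(x)$, and then repeatedly the smallest point of $U(x)$ at least $r$ to the right of the last one. Stop when none is left or $m$ points have been taken.

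As with the fixed point algorithm of Hennig (2002), termination follows from a decreasing criterion. Here every repetition lowers $\max_{\mathcal K}\Phi$ by a constant, so that there are at most $C\log(2R/\sigma)$ of them. No random starts are needed. An unknown σ can be handled by running the algorithm for a geometric sequence of values.

### 3.5 Hyperplanes and Fixed Point Clusters

I return to the original units, and write $\nabla$ for the gradient in the $p$ nonconstant regressors. Let $\kappa=\kappa(G)$ be the smallest number such that

$$G\{\|\nabla f\|>\kappa|f|\}\le\frac{\varepsilon}{2k+2}\tag{5}$$

for all nonzero polynomials $f$ in these regressors of degree at most $2k(k+1)$.

**Proposition 3.4**

1. *If the $p$ regressors have a density under $G$, then $\kappa<\infty$.*
2. *Let $\xi$ have independent log-concave coordinates of variance one, and let $z$ be any random vector independent of $\xi$. If the $p$ regressors are distributed as $z+\tau\xi$, conditioned on an event of probability at least $1/2$, then $\kappa\le C/\tau$.*

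Part 2 includes Gaussian regressors, the cube, and arbitrary mixtures of their translates.

Each listed value determines a hyperplane. With $K=K_L$ from Step 4, $t\in T(x)$ and $I=[t-r,\,t+(2k+1)r]$, put

$$\hat b(x,t)=-\frac{\int_I\nabla K(x,s)\,\partial_sK(x,s)\,ds}{\int_I(\partial_sK(x,s))^2\,ds}.$$

Let $\hat\beta(x,t)$ be the hyperplane through $(x,t)$ with this slope.

**Theorem 3.5** *Assume $\kappa<\infty$ and the conditions of Theorem 3.1. On the event of probability $1-\delta$ in that theorem, draw one further $x$ from $G$. The list $\{\hat\beta(x,t):t\in T(x)\}$ has expected length at most $(1+\varepsilon)/\alpha$. With probability at least $1-2\varepsilon$ it contains a hyperplane with*

$$\|\hat b-b\|\le C\kappa r,\qquad \sup_{\|\tilde x\|\le\rho}|\tilde x'(\hat\beta-\beta)|\le\zeta:=(1+C\kappa\rho)r .$$

The success probability can be raised by drawing several $x$.

Version (a) gives slope error $C\kappa\sigma$. For the distributions of Proposition 3.4(2) this is $C\sigma/\tau$, independently of $p$.

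An exact fit satisfies Definition 2.1 for every $\sigma>0$. Version (b) with $\varepsilon=1/10$ therefore has the following consequence. *For every regressor distribution with a density on a ball, given a reference sample and an upper bound for κ, an exact fit of fixed proportion α can be list-decoded with $Cd^{O(1/\alpha)}$ points. The time is polynomial in $n$ and in the logarithms of $\kappa$, $\rho$, $R$ and the inverse of the desired accuracy.*

**Corollary 3.6** *In the situation of Theorem 3.5, let $S$ be an FPC of the dataset. Suppose that $|y_i-x_i'\beta|\le\sigma$ on $S$ and $|y_i-x_i'\beta|>\sigma+2\zeta$ off $S$. With probability at least $1-\delta-2\varepsilon$, one of the at most $m$ strips $\{i:|y_i-x_i'\hat\beta|\le\sigma+\zeta\}$ equals $S$.*

This follows from the triangle inequality. The FPC property of each strip can then be checked directly.

## 4. Limits of the Results

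**The list length.** Take $\alpha=1/j$ and $j$ parallel hyperplanes more than $2r$ apart, each carrying $n/j$ points with regressors from $G$. All of them are clusters. A rule that serves them all has $\int|T|\,dG\ge(1-\varepsilon)/\alpha$.

**The exponent.** For standard Gaussian regressors, statistical query algorithms need complexity $p^{\mathrm{poly}(1/\alpha)}$ to list-decode the parameter (Diakonikolas et al. 2021). A reference sample is free in that case. An exponent that grows with $1/\alpha$ is therefore to be expected. I do not know whether the exponential dependence of $k$ on $m$ in version (a) is necessary.

**Parameters.** Some condition such as (5) is needed for Theorem 3.5, even if $G$ is known and the fit is exact. Consider positive 1-in-3 satisfiability, which is NP-complete (Schaefer 1978). Let the $p$ regressors be uniform on the unit vectors, the indicator vectors of the clauses, and zero. Draw $n/2$ values and record each twice, with responses

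- $0$ and $1$ for a unit vector,
- $1$ and $1$ for a clause,
- $0$ and $0$ for zero.

Every satisfying assignment is then the slope of an exact cluster with $\alpha=1/2$. A list containing it up to an error below $1/2$ solves the instance by rounding. Hence no polynomial-time parameter algorithm works for all $G$ unless NP = RP. Theorem 3.1 still applies to this example.

**The contamination.** Outliers may be added at will, but cluster points may not be deleted selectively. The results say nothing about a cluster for which no reference sample is available.

## 5. Conclusion

Once regressor values can be sampled, a regression cluster of fixed proportion can be located among arbitrary outliers in time polynomial in the dimension. For fitted values this holds for every regressor distribution on a ball, with error proportional to the noise and essentially optimal average list length. For parameters and for well separated FPCs, the error and the required separation are governed by the single quantity κ, which is finite for every density.

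The exponents are large, so these are complexity results and not yet a practical replacement for random starts. Reducing the degree in version (a) is the most immediate open problem.

## Appendix

**Proof of Lemma 3.2.** The idea is to write $e$ as an expectation under a distribution of $k+1$ mutually repelling points. Part 2 shows that $e$ is essentially at least the expected number of groups that these points form. Part 3 shows that they rarely form fewer than $j$ groups.

*Part 1: Representation.* For $z=(z_0,\dots,z_k)$ let

$$\Delta(z)=\det(v(z_0),\dots,v(z_k))=\prod_{a<b}(z_b-z_a).$$

The Cauchy–Binet formula gives

$$(k+1)!\,\det H=\int W(z)\,d\nu^{k+1}(z),\qquad W(z)=\sum_{\mathbf i\in\{0,\dots,k\}^{k+1}}(\partial^{\mathbf i}\Delta(z))^2 .$$

Give $(z,\mathbf i)$ the probability distribution with density proportional to $(\partial^{\mathbf i}\Delta(z))^2$. Replacing $H$ by $H+sH^0$ multiplies each term by $(1+s)^{Z}$, where $Z=\#\{a:i_a=0\}$. Differentiation at $s=0$ yields $e=\mathbb EZ$.

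For polynomials in $h\in\mathbb R^{k+1}$ put $\|f\|^2=\sum_{\mathbf i}(\partial^{\mathbf i}f(0))^2$. On polynomials of bounded degree, compactness gives $\|f_1f_2\|\asymp\|f_1\|\|f_2\|$, where $\asymp$ means equality up to factors depending only on $k$. Hence

$$W(z)=\|\Delta(z+\cdot)\|^2\asymp\prod_{a<b}(1+|z_a-z_b|)^2.\tag{6}$$

Fix $g\ge1$. Sort the $z_a$ and split them into *groups* at all gaps larger than $g$. Each group has diameter at most $kg$.

*Part 2: A group usually contains an index with $i_a=0$.* Let $J$ be a group. Factor $\Delta=\pm\Delta_J\Delta_{J^c}X$, where $X$ collects the differences between $J$ and its complement. Then $X(z+h)=X(z)(1+Y(h))$ with $\|Y\|\le C/g$.

The determinant $\Delta_J$ has a row of ones, so it vanishes when it is differentiated in all of its variables. Therefore the terms of $W$ with $i_a\ge1$ for all $a\in J$ sum to at most

$$X(z)^2\,\|(\Delta_J\Delta_{J^c})(z+\cdot)\,Y\|^2\le CW(z)/g^2 .$$

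Choose $g$ so that $C/g^2\le\gamma/2$. Then $\mathbb E(Z\mid z)$ is at least $1-\gamma/2$ times the number of groups.

*Part 3: Fewer than $j$ groups are unlikely.* Let $t_1,\dots,t_j$ be the points in the lemma, and take $r\ge3kg$. A group can be at distance less than $r/3$ from at most one of them. So if $z$ has fewer than $j$ groups, some $t=t_l$ has distance at least $r/3$ from all $z_a$.

Let $z^{a\to t}$ denote $z$ with $z_a$ replaced by $t$. By (6),

$$\left(\frac{W(z^{a\to t})}{W(z)}\right)^{1/2}\asymp\prod_{b\ne a}\frac{1+|t-z_b|}{1+|z_a-z_b|}.\tag{7}$$

I show that (7) is large for a suitable $a$.

In version (b), there are $m+1$ points and fewer than $m$ groups, so some group has two members. Let $z_a$ be one of them. All $k$ numerators are at least $r/3$. One denominator is at most $2kg$, and the others are at most $3R$. Thus (7) is at least $c\,r^k/R^{k-1}$.

In version (a), order the groups by their distances $\rho_1\le\rho_2\le\cdots$ from $t$, and let $n_1,n_2,\dots$ be their sizes. If $n_i\le1+\sum_{l<i}n_l$ for all $i$, the total is less than $2^m$, which is impossible. So $n_i\ge2+\sum_{l<i}n_l$ for some $i$. Take $z_a$ in group $i$. A factor of (7) is then at least

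- $c/\rho_i$ if $z_b$ lies in an earlier group,
- $c\rho_i$ if $z_b$ lies in the same group,
- $1/3$ if $z_b$ lies in a later group.

There are more factors of the second kind than of the first, so (7) is at least $c\rho_i\ge cr$.

In both versions, a large enough constant in (1) gives $W(z^{a\to t})\ge\Theta W(z)$ with $\Theta=4m(k+1)\Lambda/\gamma$.

As a function of $z_a$ alone, $W$ has the form $\operatorname{tr}(B\,\Gamma(z_a))$ with $B\succeq0$. Moreover $\Gamma(t_l)\preceq K(t_l)H\preceq2\Lambda H$. Since $\nu$ is a probability measure, it follows that

$$\int W(z^{a\to t_l})\,d\nu^{k+1}\le2\Lambda\int W\,d\nu^{k+1}.$$

Summing over $a$ and $l$, the probability of fewer than $j$ groups is at most $2m(k+1)\Lambda/\Theta=\gamma/2$. With Part 2 this gives $e\ge(1-\gamma/2)^2j\ge(1-\gamma)j$. ∎

**Proof of Lemma 3.3.** Let $D$ be the nilpotent matrix with $v^{(1)}=Dv$. For every functional in $\mathcal M$ and every $x$,

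$$H^0=H-DHD'.\tag{8}$$

Thus $J_x=H_L(x)^{-1/2}DH_L(x)^{1/2}$ has operator norm at most one, and $\frac{d}{dt}u_x(t)=J_xu_x(t)$. The angle between $u_x(y)$ and $u_x(t)$ is therefore at most $|y-t|$. Since $4\sigma^2=\gamma$,

$$F(x,y,\tilde\beta)\ge(1-\gamma)A(x,\tilde\beta)\qquad\text{if }|y-x'\tilde\beta|\le2\sigma.\tag{9}$$

*Part 1.* Let $S$ be the set of data points with $|y-x'\beta|\le\sigma$. Inequality (9) applies on $S$, and $F\ge0$ everywhere.

Write $A=A(\cdot,\tilde\beta)$ and $\bar A=\int A\,dQ$. For $x\in\Omega$ in the support of $Q$ we have $B_x\preceq\lambda\int B\,dQ$, and hence $A(x)\le\lambda\bar A$.

Both $\Omega^c$ and $\{A>\tau\}$ are defined by inequalities $\operatorname{tr}(H_L(x)^{-1}B(x))>\text{const}$, with entries of $B$ of degree at most $2k$. On the unit ball they agree with test sets, because the constant can be absorbed by subtracting a multiple of $H_L$ from $B$. So (4) gives

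$$\int_{S\cap\Omega}A\,dP_n=\int_0^{\lambda\bar A}P_n(S\cap\Omega\cap\{A>\tau\})\,d\tau\ge\alpha\int_\Omega A\,dG_n-\eta\lambda\bar A .$$

Together with (9), this shows $c_L(\tilde\beta)\ge0$.

*Part 2.* From $H^0_L\preceq H_L$ we get $L(F)\le1$ for all $(x,y)$. Also $L(A)=e_L(x)\le k+1$. Since $\int\operatorname{tr}(\bar B^+B_x)\,dQ\le N$, Markov's inequality gives $G_n(\Omega^c)\le2N/\lambda$. By the choice of $\lambda$ and $\eta$,

$$L(c_L)\le1+2\gamma-(1-\gamma)\alpha\int e_L\,dG_n\le1+2\gamma-(1-\gamma)(1+5\gamma)\le-\gamma.\qquad∎$$

**Proof of Theorem 3.1.**

*Part 1: Sampling.* Test sets are described by $Cd^{2k}$ real parameters through one polynomial inequality of degree $k+1$ in these parameters. By Warren's theorem (see Goldberg and Jerrum 1995), $\mathcal A$ has VC dimension at most $Cd^{2k}$.

We have $\eta\ge cd^{-k}$. The uniform law of large numbers for VC classes (Talagrand 1994) requires $O((\text{VC dimension}+\log(1/\delta))/\eta^2)$ points. With probability at least $1-\delta$, therefore, both $G_n$ and the empirical distribution of the cluster's regressors differ from $G$ by at most $\eta/2$ on all of $\mathcal A$.

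This implies (4). The rest of the proof is deterministic. By Lemma 3.3, $\mathcal K$ always contains $\delta_{\tilde\beta}$ for all $\|\tilde\beta-\beta\|\le\sigma$.

*Part 2: Approximate optimality.* Let $L$ be the result of Step 2 and let $\tilde L\in\mathcal K$. Put

$$M_x=H_L(x)^{-1/2}H_{\tilde L}(x)H_L(x)^{-1/2}.$$

Let $\mu$ run through the $n_0=2n(k+1)$ eigenvalues of these matrices at the $2n$ regressors, and let "av" denote the average over them.

Compare $L$ with $(L+s\tilde L)/(1+s)$ for $s=\theta/n_0$. Step 2 gives $\prod(1+s\mu)\le e^{\theta^2}(1+s)^{n_0}$. Hence $1+\theta\operatorname{av}\mu\le e^{\theta+\theta^2}\le1+\theta+4\theta^2$, that is,

$$\operatorname{av}\mu\le1+4\theta\le2.\tag{10}$$

*Part 3: Termination.* Suppose that Step 3 adds a constraint and that $\tilde L\in\mathcal K$ satisfies it. Lemma 3.3 gives $\tilde L(c_L)-L(c_L)\ge\gamma$.

By (8),

$$H_L^{-1/2}H^0_{\tilde L}H_L^{-1/2}=M_x-J_xM_xJ_x'.$$

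So $(\tilde L-L)(F)$ and $(\tilde L-L)(A)$ are both at most $2\|M_x-I\|_1$ in absolute value, where $\|\cdot\|_1$ is the trace norm. The $x$-marginal of $P_n$ and the measure $G_n$ sum to $2Q$, and $\eta\lambda\le1$. Therefore

$$\gamma\le6\int\|M_x-I\|_1\,dQ,$$

which means $\operatorname{av}|\mu-1|\ge a$.

Now $\mu-1-\log\mu\ge(\sqrt\mu-1)^2$. The Cauchy–Schwarz inequality and (10) give

$$\operatorname{av}(\sqrt\mu-1)^2\ge\frac{a^2}{\operatorname{av}(\sqrt\mu+1)^2}\ge\frac{a^2}{6}.$$

Consequently

$$\Phi(\tilde L)-\Phi(L)=(k+1)\operatorname{av}\log\mu\le(k+1)(4\theta-a^2/6)=-(k+1)a^2/12 .$$

Thus $\max_{\mathcal K}\Phi$ falls by a constant. Since $0\le\Phi\le C\log(2R)$ in the present units, there are at most $C\log(2R)$ repetitions.

*Part 4: Cost of Step 2.* I use the following form of the ellipsoid method (Ben-Tal and Nemirovski 2001, Section 5.2). Let a convex body in $\mathbb R^s$ lie in a known ball of radius $R_0$ and contain some ball of radius $r_0$. Given separation and supergradient oracles, a concave function of oscillation $V$ can be maximized over it to accuracy $\xi$, at a feasible point, in $O(s^2\log(2+VR_0/(\xi r_0)))$ steps.

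Here $s=\binom{d+2k}{2k}-1\le n$ and $R_0\le sR^{2k}$. The oracles need only linear algebra.

The set $\mathcal K$ contains the simplex spanned by the evaluations at the points $\beta+\sigma w/(2k)$, where $w\in\mathbb N_0^d$ and $\sum w_i\le2k$. Translation of $\beta$ acts unipotently on the moments, so it preserves volume. The points $w$ determine polynomials of degree $2k$ uniquely, so their monomial matrix has a nonzero integer determinant. The simplex therefore has volume at least $(\sigma/2k)^{2ks}/s!$.

The inradius of a convex body is at least its volume divided by its surface area. Hence $\log(R_0/r_0)$ is polynomial in $n$ and $\log R$, and the bound on the computing time follows.

*Part 5: The lists.* At termination $\alpha\int e_L\,dG_n\le1+5\gamma$. The level sets of $e_L$ are test sets and $(k+1)\eta\le\gamma$, so

$$\alpha\int e_L\,dG\le1+6\gamma .$$

Lemma 3.2 gives $|T(x)|\le e_L(x)/(1-\gamma)$. Hence $\int|T|\,dG\le(1+\varepsilon)/\alpha$, and

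$$G\{|T|=m\}\le\frac{2}{\alpha m}\le\frac{\varepsilon}{2}.$$

Apply (10) to $\tilde L=\delta_\beta$. It gives $\int K_L(x,x'\beta)\,dQ\le2(k+1)$, and so $G_n\{K_L(x,x'\beta)>\Lambda\}\le\gamma$. This is again a test set, so its $G$-probability is at most $2\gamma\le\varepsilon/2$. Thus

$$G\{K_L(x,x'\beta)\le\Lambda,\ |T(x)|<m\}\ge1-\varepsilon.\tag{11}$$

For such $x$, the point $x'\beta$ lies in $U(x)$ and Step 4 has exhausted $U(x)$. So $x'\beta$ is within $r$ of $T(x)$. ∎

**Proof of Proposition 3.4.** Put $q=2k(k+1)$ and $\pi=\varepsilon/(2k+2)$.

1. Suppose that $\kappa=\infty$. Then there are polynomials $f_j$ of degree at most $q$, with unit coefficient vectors, such that $G\{\|\nabla f_j\|>j|f_j|\}>\pi$. Their gradients are uniformly bounded on the ball. A subsequence converges uniformly there to a polynomial $f\ne0$, and then $G\{f=0\}\ge\pi$. This is impossible for a density.

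2. Condition on $z$, and regard $f$ as a polynomial in $\xi$. Let $\mathbb E_i$ denote integration over $\xi_i$.

A centered log-concave law of variance one has bounded moments, and its density is bounded below on a fixed interval. Equivalence of norms for univariate polynomials therefore gives $\mathbb E(\partial_if)^2\le C\,\mathbb E(f-\mathbb E_if)^2$.

Expand $f$ in products of orthogonal polynomials. Each product involves at most $q$ coordinates, so $\sum_i\mathbb E(f-\mathbb E_if)^2\le q\,\mathbb Ef^2$. Thus $\mathbb E\|\nabla_\xi f\|^2\le C\,\mathbb Ef^2$.

For log-concave laws, Carbery and Wright (2001) show that

$$P\{|f|\le s(\mathbb Ef^2)^{1/2}\}\le C_1q\,s^{1/q},$$

with an absolute constant $C_1$. Together with Markov's inequality, this gives $\|\nabla_\xi f\|\le C|f|$ outside a set of probability $\pi/2$. Finally $\nabla=\nabla_\xi/\tau$, and the conditioning at most doubles probabilities. ∎

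**Proof of Theorem 3.5.** Put $s_j=x'\beta+jr$ for $j=0,\dots,2k$. As a function of $x$, each $K(x,s_j)$ is a quotient $f_j(x)/h(x)$, where $h=\det H_L$. The $f_j$ and $h$ are polynomials of degree at most $2k(k+1)$, positive on the ball.

Apply (5) to these $2k+2$ polynomials. By the chain rule, outside a set of probability $\varepsilon$,

$$\|\nabla K(x,s_j)+b\,\partial_sK(x,s_j)\|\le2\kappa K(x,s_j),\qquad j=0,\dots,2k.\tag{12}$$

With probability at least $1-2\varepsilon$, both (12) and the event in (11) hold. Fix such an $x$, and choose $t\in T(x)$ within $r$ of $x'\beta$. The interval $I$ then contains all $s_j$. Let $K^*=\max_jK(x,s_j)$.

The function $\nabla K+b\,\partial_sK$ is a vector-valued polynomial in $s$ of degree at most $2k$. Lagrange interpolation and (12) give

$$\sup_I\|\nabla K+b\,\partial_sK\|\le C\kappa K^*.$$

The greedy rule in Step 4 selects as many $r$-separated points of $U(x)$ as possible, and it found fewer than $m\le2k+1$. So some $s_j$ lies outside $U(x)$, and $K^*>2\Lambda\ge2K(x,s_0)$. Thus $K(x,\cdot)$ varies by at least $K^*/2$ on $I$, and the root mean square of $\partial_sK$ on $I$ is at least $cK^*/r$.

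By the definition of $\hat b$,

$$b-\hat b=\frac{\int_I(\nabla K+b\,\partial_sK)\,\partial_sK\,ds}{\int_I(\partial_sK)^2\,ds}.$$

The Cauchy–Schwarz inequality yields $\|\hat b-b\|\le C\kappa r$. The two hyperplanes differ by at most $r$ at $x$, and hence by at most $r+2\rho\|\hat b-b\|$ on the ball. ∎

## References

BAKSHI, A., KOTHARI, P., RAJENDRAN, G., TULSIANI, M., and VIJAYARAGHAVAN, A. (2024), "Efficient Certificates of Anti-Concentration Beyond Gaussians", arXiv:2405.15084.

BEN-TAL, A., and NEMIROVSKI, A. (2001), *Lectures on Modern Convex Optimization*, Philadelphia: SIAM.

CARBERY, A., and WRIGHT, J. (2001), "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$", *Mathematical Research Letters, 8*, 233-248.

CHEN, S., KOEHLER, F., MOITRA, A., and YAU, M. (2022), "Online and Distribution-Free Robustness: Regression and Contextual Bandits with Huber Contamination", *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.

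DASGUPTA, A., and RAFTERY, A. E. (1998), "Detecting Features in Spatial Point Processes with Clutter via Model-Based Clustering", *Journal of the American Statistical Association, 93*, 294-302.

DESARBO, W. S., and CRON, W. L. (1988), "A Maximum Likelihood Methodology for Clusterwise Linear Regression", *Journal of Classification, 5*, 249-282.

DIAKONIKOLAS, I., GAO, C., KANE, D. M., PENSIA, A., and XIE, D. (2026), "Robust Regression with Adaptive Contamination in Response: Optimal Rates and Computational Barriers", arXiv:2604.04228.

DIAKONIKOLAS, I., KANE, D. M., PENSIA, A., PITTAS, T., and STEWART, A. (2021), "Statistical Query Lower Bounds for List-Decodable Linear Regression", arXiv:2106.09689.

DIAKONIKOLAS, I., PARK, J., and TZAMOS, C. (2021), "ReLU Regression with Massart Noise", *Advances in Neural Information Processing Systems, 34*.

GHOSH, A., MAZUMDAR, A., PAL, S., and SEN, R. (2022), "On Learning Mixture of Linear Regressions in the Non-Realizable Setting", arXiv:2205.13166.

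GOLDBERG, P. W., and JERRUM, M. R. (1995), "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers", *Machine Learning, 18*, 131-148.

HENNIG, C. (2002), "Fixed Point Clusters for Linear Regression: Computation and Comparison", *Journal of Classification, 19*, 249-276.

IVKOV, M., and KOTHARI, P. K. (2022), "List-Decodable Covariance Estimation", arXiv:2206.10942.

KARLIN, S., and STUDDEN, W. J. (1966), *Tchebycheff Systems*, New York: Interscience.

KARMALKAR, S., KLIVANS, A. R., and KOTHARI, P. K. (2019), "List-Decodable Linear Regression", arXiv:1905.05679.

KIEFER, J., and WOLFOWITZ, J. (1960), "The Equivalence of Two Extremum Problems", *Canadian Journal of Mathematics, 12*, 363-366.

LASSERRE, J. B., and PAUWELS, E. (2019), "The Empirical Christoffel Function with Applications in Data Analysis", *Advances in Computational Mathematics, 45*, 1439-1468.

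RAGHAVENDRA, P., and YAU, M. (2020), "List Decodable Learning via Sum of Squares", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1905.04660.

SCHAEFER, T. J. (1978), "The Complexity of Satisfiability Problems", *Proceedings of the 10th ACM Symposium on Theory of Computing*, 216-226.

SUDAN, M. (1997), "Decoding of Reed Solomon Codes beyond the Error-Correction Bound", *Journal of Complexity, 13*, 180-193.

TALAGRAND, M. (1994), "Sharper Bounds for Gaussian and Empirical Processes", *Annals of Probability, 22*, 28-76.
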